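# Sharp Bounds on Data Requirements for Adaptive Ray-Based Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ray-based classification recognizes a convex polytope from the lengths of rays fired from an interior point. Weber, Kalantre, McJunkin, Taylor and Zwolak considered polytopes in $\mathbb R^N$ with diameter at most $d$, facets containing disks of diameter $l$, and exterior dihedral angles at least $\alpha$. For fixed $N$ and small $\alpha$, their estimate of the number of rays has order $(d/(l\alpha))^{N-1}$. We determine how far any ray-based method can improve this estimate. If each ray may depend on earlier measurements, the optimal number of rays has order
$$
(d/l)^{(N-2)/2}\,\max(\alpha,l/d)^{-N/2}
$$
in every fixed dimension, provided $\alpha$ and $l/d$ are at most $c/N^2$. This is also the order of the largest possible number of facets. The lower bound holds for randomized methods that only have to count the facets. The upper bound holds for all parameters, with a constant of the form $C^N$.

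## Introduction

Some geometric objects can be observed only through slow, one-dimensional measurements. The charge states of a quantum dot array are an example. Each state occupies an approximately polytopal region of voltage space, and a boundary point is located by sweeping the voltages along a line until an electron tunnels. The cost of recognizing the region is governed by the number of sweeps.

Weber et al. [1] formalized this task within the *ray-based classification* (RBC) framework. They described a class of polytopes by a diameter $d$, a facet size $l$ and an angle $\alpha$, and asked for the smallest number of rays that characterizes every member. Their estimate comes from spreading rays densely enough to strike every facet several times. It leaves open how much of the cost is due to the polytopes and how much to this way of measuring them.

We answer the question for methods that may aim each ray using everything measured so far. The optimal count is at most the square root of the earlier estimate, up to a factor depending on the dimension. In $\mathbb R^3$, with $l/d\le\alpha$ and $\alpha$ small, the order falls from $\alpha^{-2}(d/l)^2$ to $\alpha^{-3/2}(d/l)^{1/2}$, and it can fall no further. The polytopes that force this count are thin, with long, narrow facets tilted so that no two neighbors are nearly parallel.

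## Related Work

Theorem 2 of [1] gives a set of at most
$$
\sqrt{2\pi N}\,\sin(\theta_{\min}/12)^{-(N-1)},\qquad \theta_{\min}=\arcsin\big(\tfrac ld\sin\alpha\big),
\tag{1}
$$
directions, fixed in advance, that strike each facet at least $N$ times. No matching lower bound is proved there.

Adaptive reconstruction belongs to the theory of geometric probing. Cole and Yap [2] determine a convex $n$-gon with $3n$ finger probes. Dobkin, Edelsbrunner and Yap [3] treat higher dimensions, with a number of probes linear in the number of vertices plus the number of facets. The active learning method of Krause et al. [4] for quantum dots likewise tests every vertex and facet of its current model. We borrow from this literature the idea of confirming a facet by probing between known boundary points. For $N\ge4$, however, a polytope can have far more vertices than facets, so our algorithm needs a stopping rule that does not visit the vertices.

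That rule starts from the device of Dudley [5] and Bronshtein and Ivanov [6], who approximate a convex body by projecting onto it a net on a surrounding sphere. See Arya and Mount [7] for a volume-sensitive form of their bounds. In our setting a net of the whole sphere would give order $(d/(l\alpha))^{(N-1)/2}$. For $\alpha>l/d$ we save a further factor $(\alpha d/l)^{1/2}$ by placing the points on subspheres of codimension one.

An angle bound alone does not limit the number of facets, as the examples of Li, Wang and Yu [8] show. We know of no earlier sharp facet count when the facet size is also constrained. Our examples modify the standard lifting of a Voronoi diagram to a paraboloid [9], using a version of the greedy construction of Sidon sets. The proofs below use only elementary convexity and volume estimates.

## Problem Formulation

Polytopes are convex and have nonempty interior. Two facets are *adjacent* if they share a ridge, that is, a face of dimension $N-2$. Their exterior dihedral angle is the angle between their outer normals.

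**Definition 1.** For $N\ge2$, $0<l\le d$ and $0\le\alpha<\pi$, the class $\mathcal Q(N,d,l,\alpha)$ consists of the polytopes in $\mathbb R^N$ of diameter at most $d$ in which every facet contains an $(N-1)$-disk of diameter $l$ and every exterior dihedral angle is at least $\alpha$.

The printed definition in [1] says "at most $\alpha$". Figure 1 of that paper calls $\alpha$ the minimum angle, and its proofs need this reading, so we adopt it. Taking $\alpha=0$ removes the angle condition.

A *strategy* knows $N,d,l,\alpha$ and fires rays from an observation point $x_o$ in the interior of an unknown polytope $Q$ of the class. Each ray returns the exact distance to $\partial Q$ in its direction. The choice of direction may depend on all earlier answers.

**Problem 1 (Adaptive identification).** Find the least number $M^*$ such that some deterministic strategy determines $Q-x_o$ with at most $M^*$ rays, for every $Q$ in the class and every interior point $x_o$.

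**Problem 2 (The number of facets).** Find the largest number $f^*$ of facets of a polytope in the class.

Throughout, we write
$$
\delta=l/d,\qquad a=\max(\alpha,\delta),\qquad \Phi=a^{-N/2}\,\delta^{-(N-2)/2}.
$$
We rescale so that $d=2$. Every facet then contains a disk of *radius* $\delta$. The letters $c$ and $C$ denote positive absolute constants, which may change between statements.

A set is *$\varepsilon$-separated* if its points are at mutual distance at least $\varepsilon$. We use two standard consequences of volume comparison.

- An $\varepsilon$-separated set in a ball of radius $R$ in $\mathbb R^j$ has at most $(1+2R/\varepsilon)^j$ points. On a $j$-dimensional sphere of radius $R$ it has at most $2(j+1)(1+2R/\varepsilon)^j$ points.
- A maximal $\varepsilon$-separated subset of a bounded set $A$ has a point at distance less than $\varepsilon$ from each point of $A$. If $A\subset\mathbb R^j$ contains a ball of radius $R$, the subset has at least $(R/\varepsilon)^j$ points.

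## Main Results

Theorem 1 bounds both $M^*$ and $f^*$ by $C^N\Phi$. Theorem 2 gives the lower bound, and Corollary 1 compares the two in fixed and in growing dimension. We begin with the upper bound, for which we put $x_o$ at the origin. Then $Q$ lies in the ball of radius $2$.

### *The Target Placement Problem*

For a facet $F$ of $Q$, let $Q^F$ be the polyhedron obtained by dropping the inequality of $F$.

**Definition 2 (Detection).** A point $w\in\mathbb R^N$ *detects* $F$ if
$$
g_F(w):=\operatorname{dist}(w,Q)^2-\operatorname{dist}(w,Q^F)^2>0 .
$$

We seek a small set of targets, independent of $Q$, that detects every facet.

**Lemma 1 (Properties of detection).**

1. A point detects at most $N$ facets.
2. If $|w-w'|^2<g_F(w)$, then $w'$ detects $F$.
3. If $w\notin Q$ and its nearest point in $Q$ lies in the relative interior of $F$, then $w$ detects $F$.

*Proof.* Let $q$ be the point of $Q$ nearest to $w$. By Carathéodory's theorem for cones, $w-q$ is a nonnegative combination of the normals of at most $N$ facets through $q$. If any other facet is dropped, $q$ remains the nearest point. This proves the first claim. In the situation of the third claim, a short segment from $q$ toward $w$ lies in $Q^F$, so $w$ detects $F$.

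For the second claim, suppose $g_F(w')=0$. The point $q'$ of $Q$ nearest to $w'$ is then also nearest in $Q^F$. Hence $(w'-q')\cdot(x-q')\le0$ for all $x\in Q^F$, and
$$
|w-x|^2\ \ge\ |w-q'|^2-2(w-w')\cdot(x-q')+|x-q'|^2\ \ge\ |w-q'|^2-|w-w'|^2 .
$$
Since $q'\in Q$, this gives $g_F(w)\le|w-w'|^2$. ∎

Let $\Sigma$ be the sphere of radius $4$ about the origin. The angle condition provides a whole curve of points of $\Sigma$ that detect a given facet.

**Lemma 2 (A detecting curve).** Suppose $0<\alpha\le\pi/4$. For every facet $F$ there is a curve in $\Sigma$, with endpoints at least $\alpha/3$ apart, along which $g_F\ge\frac23\alpha\delta$.

*Proof.* Let $\nu$ be the outer unit normal of $F$. Take a largest disk in $F$, with center $p_0$ and radius $r$, so that $\delta\le r\le1$. Put
$$p=p_0+r\tan\alpha\;\nu .$$
Then $|p|\le3$. We first show that $p\in Q^F$.

A facet $G$ adjacent to $F$ has normal $\nu_G=\cos\theta\,\nu+\sin\theta\,e$, where $\alpha\le\theta<\pi$ and $e$ is a unit vector orthogonal to $\nu$. The point $p_0+re$ lies in $Q$, and
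$$
\nu_G\cdot\big(p-(p_0+re)\big)=-r\,\frac{\sin(\theta-\alpha)}{\cos\alpha}\le0 .
$$
So $p$ satisfies the inequalities of all adjacent facets.

Suppose that $p$ violates the inequality of some other facet $G\ne F$. The segment from a relative interior point of $G$ to $p$ crosses the hyperplane of $F$ at a point that violates the inequality of $G$. This point satisfies the inequalities of all facets adjacent to $F$. Those inequalities define $F$ within its hyperplane, so the point lies in $F$, a contradiction. Thus $p\in Q^F$.

Being largest, the disk touches a ridge $F\cap G$. With $e$ defined as above for this $G$, the point of contact is $p_0+re$. For $0\le\varphi\le\alpha/2$, the unit vector $v_\varphi=\cos\varphi\,\nu+\sin\varphi\,e$ is a nonnegative combination of $\nu$ and $\nu_G$. Therefore $p_0+re$ maximizes $v_\varphi\cdot x$ over $Q$. Moreover,
$$
v_\varphi\cdot\big(p-(p_0+re)\big)=r\,\frac{\sin(\alpha-\varphi)}{\cos\alpha}\ge\delta\sin\frac\alpha2\ge\frac{\alpha\delta}3 .
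$$

Let $w_\varphi=p+s_\varphi v_\varphi$ be the point where the ray from $p$ in direction $v_\varphi$ meets $\Sigma$. Then $s_\varphi\ge1$, and
$$
\operatorname{dist}(w_\varphi,Q^F)\le s_\varphi,\qquad \operatorname{dist}(w_\varphi,Q)\ge s_\varphi+\alpha\delta/3 .
$$
This gives the bound on $g_F$. Finally, $e\cdot(w_{\alpha/2}-w_0)\ge\sin(\alpha/2)\ge\alpha/3$. ∎

**Lemma 3 (Placement of targets).** There is a set $W\subset\Sigma$, depending only on $N,\delta,\alpha$, such that $|W|\le C^N\Phi$ and every facet of every $Q$ in the class with $0\in\operatorname{int}Q$ is detected by a point of $W$.

*Proof.* Replacing $\alpha$ by $\min(\alpha,\pi/4)$ enlarges the class and changes $a$ by a factor of at most $4$. So assume $\alpha\le\pi/4$.

If $\alpha\le\delta$, let $W$ be a maximal $\delta$-separated subset of $\Sigma$. Then $|W|\le2N(9/\delta)^{N-1}$, while $\Phi=\delta^{-(N-1)}$. The outward normal ray from the center of a disk of radius $\delta$ in $F$ meets $\Sigma$ at distance at least $2$ from $F$. A point of $W$ at distance less than $\delta$ from this intersection detects $F$, by Lemma 1(3).

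If $\alpha>\delta$, put $\eta=\frac12\sqrt{\alpha\delta}$ and let $Y$ be a maximal $(\alpha/12)$-separated subset of $\Sigma$. For each $y\in Y$, take a maximal $\eta$-separated subset of the $(N-2)$-sphere
$$\Sigma_y=\{x\in\Sigma:|x-y|=\alpha/6\}.$$
Let $W$ be the union of these subsets. Then
$$
|W|\le 2N(97/\alpha)^{N-1}\cdot2N(2\alpha/\eta)^{N-2}\le C^N\Phi .
$$
The curve of Lemma 2 starts within $\alpha/12$ of some $y\in Y$ and ends at least $\alpha/4$ from $y$. It therefore crosses $\Sigma_y$, and so passes within $\eta$ of a point of $W$. Since $\eta^2<\frac23\alpha\delta$, that point detects $F$ by Lemma 1(2). ∎

### *The Identification Problem with Adaptive Rays*

**Theorem 1 (Upper bound).** For all $N,d,l,\alpha$,
$$f^*\le C^N\Phi\qquad\text{and}\qquad M^*\le C^N\Phi .$$

*Proof.* Lemmas 1(1) and 3 give $f^*\le N|W|$, which proves the first bound. For the second, we describe a strategy that finds the point of $Q$ nearest to each target.

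Write the inequality of each facet $F$ as $\lambda_F(x)\le1$ with $\lambda_F$ linear, and let $\gamma=\max_F\lambda_F$. For $x\ne0$, the ray through $x$ ends at $x/\gamma(x)$, so one ray evaluates $\gamma(x)$. First evaluate $\gamma$ at the $2N$ signed coordinate vectors, and let $\Lambda$ be $\sqrt N$ times the largest value. Every $\lambda_F$, and hence $\gamma$, is $\Lambda$-Lipschitz.

The strategy maintains the polyhedron $P\supset Q$ defined by the facets known so far, initially $\mathbb R^N$. It also keeps a list $L\subset\partial Q$, initially empty, in which any $N$ or fewer points are linearly independent. Each $N$-element subset $A\subset L$ determines a linear form $\mu_A$ equal to $1$ on $A$. For each $w\in W$ in turn, repeat the following steps.

1. Let $p$ be the point of $P$ nearest to $w$, and evaluate $\gamma(p)$. If $\gamma(p)\le1$, pass to the next target.
2. Choose $p'$ with $|p'-p|<(\gamma(p)-1)/(2\Lambda)$. Require that $p'$ lie in no linear span of fewer than $N$ points of $L$, and that distinct forms $\mu_A$ take distinct values at $p'$. Evaluate $\gamma(p')$ and set $x=p'/\gamma(p')$.
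3. At most one of the distinct forms $\mu_A$ equals $1$ at $x$. If there is one, evaluate $\gamma$ at the centroid of one corresponding set $A$. If that value is $1$, record $\mu_A$ as a known facet. In every case, append $x$ to $L$.

The requirements in Step 2 exclude only finitely many proper subspaces, so they can be met.

Only true facets are recorded. Indeed, if $\gamma=1$ at the centroid of $A$, then some $\lambda_F$ equals $1$ there. Since $\lambda_F\le1$ on $A$, it equals $1$ on all of $A$, and so $\lambda_F=\mu_A$.

Next we bound the number of rays. In Step 2, every known facet $F$ satisfies
$$\lambda_F(p')<\tfrac12(\gamma(p)+1)<\gamma(p').$$
Thus $x$ lies only on unknown facets. Suppose $x$ lies on a facet $F$ that already contains $N$ points of $L$. Then $\lambda_F$ is the form selected in Step 3, and the chosen set $A$ lies in $F$. The centroid test succeeds and $F$ becomes known. Hence no facet receives more than $N+1$ points of $L$.

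Each pass either finishes a target using one ray, or adds a point to $L$ using at most three. The total number of rays is therefore at most
$$2N+|W|+3(N+1)f^*\le C^N\Phi .$$

When a target $w$ is finished, $p\in Q$ and so $\operatorname{dist}(w,P)=\operatorname{dist}(w,Q)$. A facet $F$ that is still unknown satisfies $Q\subset Q^F\subset P$, so $w$ does not detect it. Every facet is detected by some target. At the end, therefore, all facets are known and $P=Q$. ∎

### *Polytopes with Many Facets*

The examples are built from tangent planes to a paraboloid that is strongly curved in $k$ directions and weakly curved in the others. Planes that are neighbors in a weak direction would meet at too small an angle. We correct this by tilting them differently in the strong directions. The case $k=1$ is sharp in fixed dimension, while larger $k$ is useful when $N$ grows.

Fix an integer $t$ with $2\le t\le N$, and put
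$$k=\lceil N/t\rceil,\qquad \kappa=t^{1+1/k},\qquad K=32\cdot49^3 .$$
Assume $K\kappa a\le10^{-4}$, and define
$$
\sigma=K\kappa a,\qquad \tau=\frac{\sigma}{16t},\qquad \beta=4\sqrt{\tau\delta},\qquad \rho=\frac{8\delta}\sigma,\qquad \omega=\frac1{8\sqrt t}.
$$
Since $\delta\le a\le\tau$ and $t\beta^2=\sigma\delta$, we have
$$
4\delta\le\beta\le\omega/7,\qquad 7\sigma\le1/8,\qquad 16\delta\le\rho\le1 .
\tag{2}
$$

For each $j\ge1$, take a maximal $1$-separated set $V_j$ of unit vectors in $\mathbb R^j$, and let
$$D_j=\{x: v\cdot x\le1\text{ for all }v\in V_j\}.$$
Distinct vectors of $V_j$ have inner product at most $\frac12$. By maximality, every unit vector has inner product at least $\frac12$ with some vector of $V_j$. So $D_j$ lies between the balls of radii $1$ and $2$ about the origin.

**Lemma 4 (Nets away from the boundary).** Let $0<7\varepsilon\le R$, and let $X$ be a maximal $\varepsilon$-separated subset of $(R-\varepsilon)D_j$. Then:

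1. $|X|\ge(R/(2\varepsilon))^j$.
2. The ball of radius $\varepsilon$ about each point of $X$ lies in $RD_j$.
3. Every point of $RD_j$ is within $10\varepsilon$ of two distinct points of $X$.

*Proof.* The first two claims hold because $D_j$ is convex and contains the unit ball. Every $x\in RD_j$ is within $2\varepsilon$ of $(1-\varepsilon/R)x$, and hence within $3\varepsilon$ of $X$. The set $RD_j$ contains a point at distance at least $R$ from $x$. By convexity it contains a point $x'$ at distance exactly $7\varepsilon$ from $x$. Points of $X$ within $3\varepsilon$ of $x$ and of $x'$ prove the third claim. ∎

Write points of $\mathbb R^N$ as $(x,z,y)\in\mathbb R^{N-1-k}\times\mathbb R^k\times\mathbb R$. Split $x$ into at most $t$ blocks $x_b\in\mathbb R^{m_b}$ with $1\le m_b\le k$. Apply Lemma 4 with $(R,\varepsilon)=(\omega,\beta)$ to obtain $U_b\subset\mathbb R^{m_b}$, and with $(R,\varepsilon)=(\frac18,\sigma)$ to obtain $S\subset\mathbb R^k$. Let $U=\prod_bU_b$. If there are no blocks, $U$ is a single point.

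**Lemma 5 (Choice of tilts).** There are maps $q_b:U_b\to\mathbb R^k$ with $|q_b|\le\tau$ whose sum $q(u)=\sum_bq_b(u_b)$ has the following property. If $u,u'\in U$ differ in exactly one or two blocks, and $|u_b-u_b'|\le24\beta$ for all $b$, then $|q(u)-q(u')|\ge2a$.

*Proof.* A ball of radius $24\beta$ contains at most $\chi=49^k$ points of $U_b$. We can therefore color $U_b$ greedily with $\chi$ colors so that distinct points within $24\beta$ of each other receive different colors.

Choose vectors $h_{b,i}$, for $1\le i\le\chi$, in the ball of radius $\tau$ in $\mathbb R^k$, one block after another. Require $h_{b,i}$ to be at distance at least $2a$ from each point $h_{b,i'}+\Delta$ with $i'<i$. Here $\Delta$ is zero or a difference of two vectors from a single earlier block. This excludes fewer than $t\chi^3=(\tau/(2a))^k$ balls of radius $2a$, so a choice exists by volume.

Set $q_b(u_b)=h_{b,i}$, where $i$ is the color of $u_b$. The required inequality is the condition imposed in the last block where $u$ and $u'$ differ. ∎

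For each index $(u,s)\in I:=U\times S$, define the affine function
$$
\ell_{u,s}(x,z)=u\cdot x-\tfrac12|u|^2+s\cdot z-\tfrac\rho2|s|^2+q(u)\cdot(z-\rho s).
$$
Let $\Omega=\big(\prod_b\omega D_{m_b}\big)\times\frac\rho8D_k$, and set
$$
Q_0=\{(x,z,y):(x,z)\in\Omega,\ \ \ell_i(x,z)\le y\le1\text{ for all }i\in I\}.
$$
We call the inequalities defining $\Omega$ the *walls*, the inequality $y\le1$ the *roof*, and the others the *floors*. For $j\in I$, let $Q_j$ be obtained from $Q_0$ by dropping floor $j$.

**Proposition 1 (The examples).** The polytope $Q_0$ and all the polytopes $Q_j$ belong to $\mathcal Q(N,2,2\delta,\alpha)$. In each of them, the listed inequalities define distinct facets. Moreover,
$$
|I|\ \ge\ (32K)^{-N}\kappa^{-N/2}(\delta/a)^{(k-1)/2}\,\Phi .
\tag{3}
$$

*Proof.* Write $z=\rho\zeta$. We check the three conditions of Definition 1 and then count.

*Diameter.* On $\Omega$, each of $|x|,|u|,|\zeta|,|s|$ is at most $\frac14$. Also $|q(u)|\le t\tau=\sigma/16$. It follows that $|\ell_i|\le\frac14$ on $\Omega$. Each of our polytopes thus lies between the prisms $\Omega\times[\frac14,1]$ and $\Omega\times[-\frac14,1]$, and has diameter less than $2$.

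*Size of the walls and roof.* By (2), $\min(\omega,\rho/8)\ge2\delta$, so the roof contains a disk of radius $\delta$. On the wall $v\cdot x_b=\omega$, take the point with $x_b=\omega v$, $y=\frac12$ and all other coordinates zero. Its distance from every other wall is at least $\frac12\min(\omega,\rho/8)\ge\delta$. The disk of radius $\delta$ about it in this wall lies in the smaller prism. The walls in the variable $z$ are treated in the same way.

*Size of the floors.* We have $\ell_{u,s}=\frac12|x|^2+\frac\rho2|\zeta|^2-E_{u,s}$, where
$$
E_{u,s}=\tfrac12|x-u|^2+\rho\Big[\tfrac12|\zeta-s|^2-q(u)\cdot(\zeta-s)\Big].
\tag{4}
$$
So the highest floor over a point is the one that minimizes $E$.

Let $(x,z)$ be within $\delta$ of $(u,\rho s)$. Then $|x_b-u_b|\le\beta/4$ and $|\zeta-s|\le\sigma/8$, so $(x,z)\in\Omega$ by Lemma 4(2). Consider another index $(u',s')$. Each block with $u_b'\ne u_b$ increases the first term of (4) by at least $\beta^2/4=4\tau\delta$.

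- If $s'=s$, each such block changes the second term by at most $2\tau|z-\rho s|\le2\tau\delta$.
- If $s'\ne s$, then $|\zeta-s'|\ge\frac78\sigma$. The bracket for $(u',s')$ is then at least $\frac78(\frac7{16}-\frac1{16})\sigma^2>\sigma^2/4$, while the bracket for $(u,s)$ is at most $\sigma^2/64$.

In both cases $E_{u',s'}>E_{u,s}$. Thus floor $(u,s)$ is strictly highest over a ball of radius $\delta$. It defines its own facet, which contains a disk of radius $\delta$. Dropping a different floor does not affect this.

*Angles.* The gradient $(u,s+q(u))$ of $\ell_{u,s}$ has norm at most $1$, so floor normals are within $\pi/4$ of the downward direction. Wall normals are horizontal and at least $\pi/3$ apart. Every pair of facets other than two floors therefore has normals at an angle of at least $\pi/4\ge\alpha$.

Central projection from a spherical cap of radius $\pi/4$ to the tangent plane at its center is $2$-Lipschitz. It therefore suffices to show that adjacent floors have gradients at least $2a$ apart. We argue in $Q_j$. The same argument applies to $Q_0$, with no index excluded.

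Let floors $(u,s)$ and $(u',s')$ be adjacent. If $s\ne s'$, their gradients differ by at least $\sigma-\sigma/8\ge2a$. So suppose $s=s'$. We verify the two hypotheses of Lemma 5.

Take a point $(x,z,y)$ on the common ridge. There $E_{u,s}\le E_i$ for all $i\ne j$. By Lemma 4(3), some $s''\in S$ within $10\sigma$ of $\zeta$ has $(u,s'')\ne j$. Comparison in (4) gives
$$
\tfrac12|\zeta-s|^2-\tfrac\sigma{16}|\zeta-s|\le51\sigma^2 .
$$
Hence $|\zeta-s|\le11\sigma$, that is, $|z-\rho s|\le88\delta$. Again by Lemma 4(3), we can replace $u_b$ by a point within $10\beta$ of $x_b$ without producing the index $j$. This comparison gives
$$
\tfrac12|x_b-u_b|^2\le50\beta^2+2\tau\cdot88\delta=61\beta^2 .
$$
So $|x_b-u_b|\le12\beta$. The same holds for $u'$, and therefore $|u_b-u_b'|\le24\beta$ for every $b$.

Suppose now that $u$ and $u'$ differ in three or more blocks. Exchanging their entries in one of these blocks gives a new pair $\tilde u,\tilde u'$. For fixed $s$, the function $\ell_{u,s}$ is additive over the blocks, so
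$$\ell_{\tilde u,s}+\ell_{\tilde u',s}=\ell_{u,s}+\ell_{u',s}.$$
Different choices of block give disjoint pairs, so some pair avoids the dropped index. On the ridge, its two functions are at most $y$ and sum to $2y$. Both equal $y$ there, and the ridge lies in four facets, which is impossible. Thus $u$ and $u'$ differ in at most two blocks, and Lemma 5 gives $|q(u)-q(u')|\ge2a$.

*Count.* Since $\omega/(2\beta)=1/(16\sqrt{\sigma\delta})$, Lemma 4(1) gives
$$
|I|\ge\big(16\sqrt{\sigma\delta}\big)^{-(N-1-k)}(16\sigma)^{-k}
=16^{-(N-1)}(K\kappa)^{-(N-1+k)/2}(\delta/a)^{(k-1)/2}\,\Phi .
$$
We have $k\le N-1$ and $\kappa^{(k-1)/2}\le t^{k-1}\le t^{N/t}\le2^N$. This proves (3). ∎

### *A Classification Problem Example: Counting Facets*

One motivation for RBC is that assigning a polytope to a class may need fewer rays than reconstructing it. The examples above show that, in the worst case, classifying by the number of facets is already as costly as identification, up to a factor depending on $N$.

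**Theorem 2 (Lower bound).** Let $2\le t\le N$ be an integer, and let $k=\lceil N/t\rceil$ and $\kappa=t^{1+1/k}$. If $a\le c/\kappa$, then
$$
\min(f^*,M^*)\ \ge\ n:=(c/\kappa)^{N/2}(\delta/a)^{(k-1)/2}\,\Phi .
$$
Furthermore, suppose a randomized strategy reports the number of facets with error probability at most $\varepsilon<\frac12$ on every input. Then on some input it fires at least $(1-2\varepsilon)n$ rays in expectation.

*Proof.* Take $c=(32K)^{-2}$. Then Proposition 1 applies and gives $f^*\ge|I|\ge n$.

The point $x_o=(0,0,\frac12)$ is interior to $Q_0$ and to every $Q_j$. A ray from $x_o$ has different lengths in $Q_0$ and $Q_j$ only if its endpoint on $\partial Q_0$ lies on facet $j$ and on no other facet. Let $A_j$ be the event that the strategy, run on $Q_0$, fires such a ray.

Run the strategy on $Q_j$ with the same random choices. Outside $A_j$, the two runs are identical. The correct answers differ, because $Q_j$ has one facet fewer than $Q_0$. Hence $\Pr(A_j)\ge1-2\varepsilon$.

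One ray accounts for at most one of the events $A_j$. Summing over $j$ shows that the expected number of rays on $Q_0$ is at least $(1-2\varepsilon)|I|$. An identification strategy counts facets without error, so $M^*\ge|I|$. ∎

**Corollary 1 (The optimal number of rays).** The following statements hold for $M^*$, and also with $f^*$ in its place.

1. If $a\le c/N^2$, then
$$
(c/N)^N\,\Phi\ \le\ M^*\ \le\ C^N\,\Phi .
$$
2. Fix $\alpha$ and $\delta$, and put $t=2+\lceil\ln(a/\delta)\rceil$. If $at\le c$, then
$$
\frac{c}{\sqrt{t\,a\delta}}\ \le\ \liminf_{N\to\infty}(M^*)^{1/N}\ \le\ \limsup_{N\to\infty}(M^*)^{1/N}\ \le\ \frac{C}{\sqrt{a\delta}} .
$$

*Proof.* The upper bounds follow from Theorem 1, since $\Phi^{1/N}\to(a\delta)^{-1/2}$. For the first lower bound, take $t=N$ in Theorem 2, so that $k=1$ and $\kappa=N^2$. For the second, keep $t$ fixed as $N\to\infty$. Then $\kappa\to t$ and $(k-1)/N\to1/t$, while $(\delta/a)^{1/(2t)}\ge e^{-1/2}$. ∎

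## Conclusions and Outlook

In each fixed dimension, and for small $\alpha$ and $l/d$, the adaptive ray complexity and the maximum number of facets both have order
$$
\begin{cases}
\alpha^{-N/2}\,(d/l)^{(N-2)/2}, & \alpha\ge l/d,\\[2pt]
(d/l)^{N-1}, & \alpha\le l/d .
\end{cases}
$$
The lower bound applies to every placement of rays and every classifier, including a neural network. Exponential growth with the dimension is also unavoidable. For $\alpha\ge l/d$ in the range of Corollary 1(2), the optimal base of the exponential is $\sqrt{d/(l\alpha)}$, up to a constant and the square root of a logarithm. The base in (1) is about $12d/(l\alpha)$.

Our upper bound uses adaptivity and exact ray lengths, and its constants have not been optimized. We do not claim that it is attained by directions fixed in advance or by noisy measurements. We also leave open the sharp order when $\alpha$ exceeds $c/N^2$, and whether the logarithm in Corollary 1(2) can be removed.
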